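\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{frontmatter}

\title{Scheduling arbitrarily many parallel open shops with arbitrarily many stages is NP-hard to approximate below two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the parallel multi-stage open shops problem, every job is assigned to one of $m$ identical $k$-stage open shops, and the makespan is to be minimized.
An efficient polynomial-time approximation scheme is known for constant $m$ and $k$.
We prove that if $k$ is part of the input, then for every fixed $m\ge 2$ it is NP-hard to achieve any constant ratio below $\max\{3/2,\,2m/(m+1)\}$.
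If $m$ is also part of the input, every constant ratio below $2$ is therefore NP-hard to achieve; the previous bound was $4/3$.
These bounds hold with or without preemption, even when every job spends all but an arbitrarily small fixed fraction of its length on one operation.
With preemption, ratio $2$ is achievable on all instances, so the bound is exact.
Without preemption, ratio $2$ is achievable on the restricted instances up to an additive term that vanishes with the fraction, and ratio $3$ is achievable on all instances.
\end{abstract}

\begin{keyword}
Scheduling; Parallel multi-stage open shops; Makespan; Inapproximability; Hypergraph coloring
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

A plant that runs several copies of an open shop has to make two decisions: which copy receives each job, and when each operation is processed.
Either decision is NP-hard by itself.
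We study how well the two can be approximated together when the shops have many stages.

Formally, there are $m$ identical open shops $S_\ell$, indexed by $\ell\in\Z_m=\{0,\ldots,m-1\}$, and $n$ jobs $J_1,\ldots,J_n$.
The shop $S_\ell$ has one machine $M_{\ell,j}$ for each stage $j\in[k]=\{1,\ldots,k\}$.
The job $J_i$ has an operation of rational length $p_{i,j}\ge0$ at stage $j$.
All operations of a job are processed in the same shop, in any order.
No two operations of one job overlap in time, and neither do two operations on one machine.
The objective is the \emph{makespan}, the time at which all operations are finished.

We write $P_m(O_k)\mid\mid C_{\max}$ when $m$ and $k$ are constants, and we drop a subscript when that number is part of the input.
Operations may not be interrupted unless we speak of the \emph{preemptive} problem.
In the preemptive problem a job still stays in one shop.
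A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a schedule whose makespan is at most $\rho$ times the optimum.
A polynomial-time approximation scheme (PTAS) achieves $1+\epsilon$ for every fixed $\epsilon>0$.
It is efficient (an EPTAS) if the exponent of its running time does not depend on $\epsilon$, and fully polynomial (an FPTAS) if the time is also polynomial in $1/\epsilon$.

Chen et al.\ \cite{CZC13} introduced the problem for two stages and gave a $2$-approximation algorithm for $P(O_2)\mid\mid C_{\max}$.
An FPTAS for $P_m(O_2)\mid\mid C_{\max}$ followed \cite{DJH19}.
Dong, Jin, Lin, Su, Tong and Xu \cite{DJL22} then designed an EPTAS for $P_m(O_k)\mid\mid C_{\max}$.
We ask how much of this guarantee can survive when $k$ is no longer constant.
To our knowledge, the best lower bound for $P(O)\mid\mid C_{\max}$ is the one it inherits from a single shop, which Ma et al.\ \cite{MHC26} recently raised from $5/4$ to $4/3$.
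The preemptive problem inherits no bound in this way, because one preemptive open shop is solvable in polynomial time \cite{GS76}.

Our main contribution (Theorem~\ref{thm_main}) is that, unless $\mathrm{P}=\mathrm{NP}$, for every fixed $m\ge2$ the problem $P_m(O)\mid\mid C_{\max}$ has no approximation algorithm with a constant ratio below
\[
\rho_m=\max\left\{\frac32,\ \frac{2m}{m+1}\right\}.
\]
Hence $P(O)\mid\mid C_{\max}$ has none with a constant ratio below $2$.
The same holds with preemption.

The hard instances are very special.
Designate a longest operation of each job as its \emph{main} operation, and call the others its \emph{side} operations.
An instance is \emph{$\eta$-skewed} if, in every job, the side operations together are at most $\eta$ times as long as the main operation.
For $\eta=0$ the stages are independent instances of $P\mid\mid C_{\max}$, so there is a PTAS \cite{HS87}.
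Our lower bounds hold for every fixed $\eta>0$.
Standard rounding techniques show that the factor $2$ is exact for the preemptive problem, and exact in the limit $\eta\to0$ for the non-preemptive problem (Theorems~\ref{thm_general} and~\ref{thm_skewed}).
For general non-preemptive instances we leave a gap between $2$ and $3$.
Table~\ref{tab_results} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Shops & Preemption & Instances & NP-hard below & Achievable ratio\\
\midrule
$m$ in the input & yes & all & $2$ & $2$\\
$m$ in the input & no & $\eta$-skewed & $2$ & $2+12\eta$\\
$m$ in the input & no & all & $2$ & $3$\\
fixed $m\ge2$ & yes & $\eta$-skewed & $\rho_m$ & $2-1/m+11\eta$\\
fixed $m\ge2$ & no & $\eta$-skewed & $\rho_m$ & $2+12\eta$\\
\bottomrule
\end{tabular}
\caption{Bounds when $k$ is part of the input, for any fixed $\eta\in(0,1]$.}\label{tab_results}
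\end{table}

The reduction starts from hypergraph coloring, with a stage for each hyperedge.
A vertex lies in many hyperedges, so a single job representing it would be far longer than the intended makespan.
We therefore share its work among many jobs.
This allows a schedule to spread those jobs evenly over the shops, which encodes no color at all.
Our main idea is a gadget in which such even spreading costs a factor close to $2$, because some long operation must then join a machine that is already almost full.
The long operations have graded lengths, which leaves enough time for the short ones in a non-preemptive schedule.

Section~\ref{sec_related} discusses earlier work, and Section~\ref{sec_prelim} states the known results that we use.
Section~\ref{sec_reduction} proves the lower bounds and Section~\ref{sec_alg} the upper bounds.
Section~\ref{sec_conclusion} lists what remains open.

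\section{Related Work}\label{sec_related}

For one open shop, Sevastianov and Woeginger \cite{SW98} gave a PTAS when the number of stages is constant.
For arbitrarily many stages, dense schedules give ratio $2$, an observation of Racsm\'any reported in \cite{BF82}.
Williamson et al.\ \cite{WHH97} proved the lower bound $5/4$.
Ma et al.\ \cite{MHC26} obtained $4/3$ by showing that optimal makespans $6$ and $8$ are NP-hard to tell apart.
Our results do not change these bounds for $m=1$.

In the \emph{multiprocessor open shop} \cite{CS93}, each stage has several identical machines and each operation may choose any machine of its stage.
Schuurman and Woeginger \cite{SW99} gave a $2$-approximation algorithm for arbitrarily many stages.
With $m$ machines per stage this model is a relaxation of ours.
Our construction also shows, with no complexity assumption, that the two optima can differ by a factor arbitrarily close to $\rho_m$ (Corollary~\ref{cor_gap}).

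If only machine loads are counted, our problem becomes \emph{vector scheduling}.
Chekuri and Khanna \cite{CK04} showed that it is hard to approximate within any constant when the dimension is unbounded.
Sandeep \cite{San21} proved nearly optimal lower bounds.
We take from these works the idea of one coordinate for each clique or hyperedge, and we use the hardness of balanced hypergraph coloring due to Guruswami and Lee \cite{GL18}.
The vector scheduling bounds do not carry over, since in an open shop the sum of the coordinates of a job is also a lower bound on the makespan.
Indeed, our problem has a constant-ratio algorithm.

Two further ingredients have precedents.
A long operation arriving at evenly loaded machines is the worst case of Graham's list scheduling \cite{Gra66}; our gadgets impose that situation on an offline schedule.
Job classes whose sizes differ geometrically appear in other scheduling reductions, such as that of Svensson \cite{Sve11}.
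Our upper bounds apply iterated rounding in the style of Beck and Fiala \cite{BF81} and Kir\'aly et al.\ \cite{KLS12}, and the recursive splitting of Doerr and Srivastav \cite{DS03}.

\section{Preliminary}\label{sec_prelim}

Operations of length zero are placed at time $0$ and ignored from now on.
The \emph{load} of a machine is the total length of the operations assigned to it.
Let $C^*$ and $C^*_{\rm pmtn}$ be the optimal makespans without and with preemption, and put
\[
P_{\max}=\max_{i\in[n]}\sum_{j=1}^k p_{i,j},\qquad
W=\max_{j\in[k]}\frac1m\sum_{i=1}^n p_{i,j}.
\]
Every job length and every machine load is at most the makespan, so
\begin{equation}\label{eq_bounds}
\max\{W,P_{\max}\}\le C^*_{\rm pmtn}\le C^*.
\end{equation}

\begin{lemma}[\cite{BF82,GS76}]\label{lem_one}
Suppose that in one open shop all machine loads are at most $\Lambda$ and all job lengths are at most $\Pi$.
In polynomial time one can find a non-preemptive schedule of makespan at most $\Lambda+\Pi$, and a preemptive schedule of makespan at most $\max\{\Lambda,\Pi\}$.
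\end{lemma}

\begin{lemma}[Guruswami and Lee \cite{GL18}]\label{lem_GL}
Fix integers $m,q,c\ge2$.
Given a hypergraph $H=(V,E)$ in which every hyperedge has $qm$ vertices, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item {\sc Yes}: there is a coloring $\chi:V\to\Z_m$ such that every hyperedge contains at least $q-1$ vertices of each color.
\item {\sc No}: every coloring of $V$ with $c$ colors has a monochromatic hyperedge.
\end{itemize}
\end{lemma}

In the {\sc Yes} case, a hyperedge contains at most $qm-(m-1)(q-1)=q+m-1$ vertices of any one color.
We may assume that $E$ is nonempty.

\section{Reduction description and analysis}\label{sec_reduction}

Fix $m\ge2$.
The reduction has two parts.
A \emph{gadget} is a finite object that does not depend on the hypergraph.
The procedure {\sc Build} places a copy of the gadget at each vertex and produces a scheduling instance.
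We analyze {\sc Build} for an arbitrary gadget in Section~\ref{sub_build}.
Section~\ref{sub_stair} gives the gadget {\sc Staircase}, which works for every $m$.
Section~\ref{sub_amp} gives the stronger gadget {\sc Amplifier} for $m=2$, and Section~\ref{sub_main} combines the results.

\subsection{Description and Analysis for {\sc Build}}\label{sub_build}

\subsubsection{Gadgets and Placements}

A gadget has an ordered set of \emph{groups} $1,\ldots,r$.
Each group $g$ has a \emph{color} $\kappa(g)\in\Z_m$ and a rational \emph{slack} $t(g)\in(0,1]$.
Its jobs will have main operations of length $1-t(g)/2$.
Within makespan $1$, their side operations can use only the first $t(g)/2$ and the last $t(g)/2$ time units.
This motivates the next definition.

A \emph{mixture} is a vector $w\in\mathbb{Q}_{\ge0}^r$ such that
\begin{equation}\label{eq_mixture}
\sum_{g:\ \kappa(g)=a,\ t(g)\le\tau} w(g)\le\tau
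\qquad\text{for all } a\in\Z_m \text{ and } \tau\in[0,1].
\end{equation}
It suffices to check (\ref{eq_mixture}) when $\tau$ is one of the slacks.
Every entry of a mixture is at most $1$.
The gadget also specifies:
\begin{itemize}
\item for each group $g$, an \emph{input} mixture $w_g$, possibly zero, supported on groups that precede $g$ and have a color different from $\kappa(g)$;
\item a finite nonempty set $\U$ of \emph{output} mixtures, each supported on groups of a single color.
\end{itemize}

A \emph{placement} $\mu$ gives each group $g$ a probability distribution $\mu_g$ on $\Z_m$.
One should think of $\mu_g(\ell)$ as the fraction of the group's jobs assigned to $S_\ell$.
Write $\mu(w,\ell)=\sum_g w(g)\mu_g(\ell)$.
The \emph{value} of $\mu$ is the largest of the numbers
\begin{align}
&1-t(g)/2+\mu(w_g,\ell) &&\text{for all } g,\ell \text{ with } \mu_g(\ell)>0,\label{eq_inner}\\
&m\cdot\mu(u,\ell) &&\text{for all } u\in\U,\ \ell\in\Z_m.\label{eq_outer}
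\end{align}
The gadget \emph{forces} $\rho$ if every placement has value at least $\rho$.

\subsubsection{Procedure {\sc Build}}

{\sc Build} takes a gadget, a $qm$-uniform hypergraph $H=(V,E)$, and an even integer $R\ge2$.
Put
\[
\sigma=2/R,\qquad N_g=R^{\,r-g+1}\,|E|\,|\U|\quad(g\in[r]).
\]
For every $v\in V$ and $g\in[r]$, create a set $\J_{v,g}$ of $N_g$ jobs, called a \emph{cloud}.
We say that these jobs have slack $t(g)$.
Create a \emph{private stage} $s(J)$ for every job $J$, and a \emph{test stage} $(e,u)$ for every $e\in E$ and $u\in\U$.
A job $J\in\J_{v,g}$ has the following operations, and length zero at every other stage.
\begin{enumerate}
\item At $s(J)$ it has its main operation, of length $1-t(g)/2$.
\item For every $h>g$ and $J'\in\J_{v,h}$, it has a side operation of length $w_h(g)/N_g$ at $s(J')$.
\item For every $e\ni v$ and $u\in\U$, it has a side operation of length $\dfrac{u(g)}{(q+m-1)N_g}$ at $(e,u)$.
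\end{enumerate}
The side operations of $J$ have total length at most
\begin{equation}\label{eq_side}
\frac{\sum_{h>g}N_h+|E|\,|\U|}{N_g}=\sum_{i=1}^{r-g+1}R^{-i}\le\sigma.
\end{equation}
Each of them has length at most $1/N_g\le 1/2$, while the main operation has length at least $1/2$.
So the instance is $2\sigma$-skewed.

When the gadget, $q$ and $R$ are fixed, there are $O(|V||E|)$ jobs and stages, and the lengths have a common denominator of size $O(|E|)$.
Thus {\sc Build} runs in polynomial time, and after scaling all lengths are polynomially bounded integers.

\begin{lemma}\label{lem_yes}
If $H$ is a {\sc Yes} instance, then $C^*\le1+(4r+2)\sigma$.
\end{lemma}

\begin{proof}
Let $\chi$ be the promised coloring.
Assign the cloud $\J_{v,g}$ to the shop with index $\chi(v)+\kappa(g)$ modulo $m$.
This assignment has three properties.
\begin{itemize}
\item[(a)] Every main operation is alone on its machine.
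\item[(b)] If a machine has a side operation of a job, then it has a side operation of the same length from every job of the same cloud.
\item[(c)] On every machine and for every $\tau\in[0,1]$, the side operations of jobs with slack at most $\tau$ have total length at most $\tau$.
\end{itemize}
Property (a) holds because the input of a group avoids the color of that group.
Property (b) holds because clouds are not split.

For (c), consider first the private stage of a job in $\J_{v,h}$.
Each machine of this stage receives side work from the groups of one color, and group $g$ contributes $w_h(g)$.
So (c) follows from (\ref{eq_mixture}).
Now consider a test stage $(e,u)$, where $u$ is supported on color $a$.
Its machine in $S_\ell$ receives work only from the vertices $v\in e$ with $\chi(v)=\ell-a$.
There are at most $q+m-1$ of these, so group $g$ contributes at most $u(g)$ in total.
Again (c) follows from (\ref{eq_mixture}).

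We next give every operation a tentative time.
Call half of the jobs of each cloud \emph{early} and the other half \emph{late}; this is possible since $N_g$ is even.
On each machine, line up the early side operations without idle time, starting at $0$, in nondecreasing order of slack.
Line up the late side operations without idle time, ending at $1$, in nonincreasing order of slack.
By (b) and (c), a side operation of a job with slack $t$ lies in $[0,t/2]$ if the job is early, and in $[1-t/2,1]$ if it is late.
Give the main operation of that job the interval $[t/2,1]$ in the first case and $[0,1-t/2]$ in the second.
Since $t\le1$ and (a) holds, the only possible conflicts are between side operations of the same job.

To remove these conflicts, cut $[0,1)$ at all points $t(g)/2$ and $1-t(g)/2$.
This gives at most $2r+1$ half-open intervals.
Attach every side operation to the interval that contains its tentative start.
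Consider an interval of length $\lambda$.
By (\ref{eq_side}), the operations attached to it have total length at most $\lambda+\sigma$ on each machine, and at most $\sigma$ in each job.
By Lemma~\ref{lem_one}, they can be scheduled non-preemptively in time $\lambda+2\sigma$.

Lengthen every interval by $2\sigma$ and run these schedules one after another.
Each main operation tentatively covered a run of consecutive intervals, so it fits into their lengthened copies.
No side operation of its job is attached to those intervals, and its machine has no other work.
The schedule is therefore feasible, and its makespan is at most $1+(2r+1)\cdot2\sigma$.
\end{proof}

\begin{lemma}\label{lem_no}
Suppose that the gadget forces $\rho$, and that every coloring of $H$ with $m|\U|$ colors has a monochromatic hyperedge.
Then $C^*_{\rm pmtn}\ge\rho\,q/(q+m-1)$.
\end{lemma}

\begin{proof}
Fix any assignment of the jobs to the shops.
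We find a machine whose load is at least the stated bound.
For each vertex $v$, define a placement $\mu^v$ by letting $\mu^v_g(\ell)$ be the fraction of $\J_{v,g}$ assigned to $S_\ell$.

Suppose first that, for some $v$, one of the numbers (\ref{eq_inner}) of $\mu^v$ is at least $\rho$, say for the pair $g,\ell$.
Since $\mu^v_g(\ell)>0$, some job $J\in\J_{v,g}$ is assigned to $S_\ell$.
The machine of stage $s(J)$ in this shop has load exactly $1-t(g)/2+\mu^v(w_g,\ell)\ge\rho$.

Otherwise, every vertex $v$ has a pair $(u,\ell)\in\U\times\Z_m$ with $\mu^v(u,\ell)\ge\rho/m$.
Color $v$ with one such pair.
Some hyperedge $e$ is monochromatic, say with color $(u,\ell)$.
The machine of stage $(e,u)$ in $S_\ell$ then has load
\[
\sum_{v\in e}\frac{\mu^v(u,\ell)}{q+m-1}\ \ge\ \frac{qm}{q+m-1}\cdot\frac{\rho}{m}=\frac{\rho\,q}{q+m-1}.\qedhere
\]
\end{proof}

\subsection{Description and Analysis for {\sc Staircase}}\label{sub_stair}

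In this gadget the main operations grow from length $1/2$ to almost $1$, and each group takes its input from the earlier groups of the other colors.
We will look at a shop that holds at least its share of all the groups, and at the last group to use that shop.
If this group is late in the order, its main operation is long.
If it is early, the shop obtained its whole share from few groups, and the weights magnify this.

Fix an integer $L\ge1$.
The groups are the pairs $(i,a)\in[L]\times\Z_m$, in lexicographic order.
The group $(i,a)$ has color $a$ and slack
\[
t_i=1-\frac{i-1}{L}.
\]
Its input $w_{i,a}$ gives weight $1/i$ to every preceding group whose color is not $a$.
For every pair $(i,a)$ there is an output $u_{i,a}$, which gives weight $1/i$ to each of the groups $(1,a),\ldots,(i,a)$.
All other weights are zero.

These vectors are mixtures.
In $w_{i,a}$ or $u_{i,a}$, the groups of one color with slack at most $t_j$ have total weight zero if $j>i$.
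If $j\le i$, their total weight is at most
\[
\frac{i-j+1}{i}=1-\frac{j-1}{i}\le1-\frac{j-1}{L}=t_j.
\]

\begin{lemma}\label{lem_stair}
{\sc Staircase} forces $\dfrac{m}{m+1}\left(2-\dfrac1{2L}\right)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a placement of value $\Lambda$.
There are $mL$ groups, so some $\ell$ satisfies $\sum_g\mu_g(\ell)\ge L$.
Let $(i,a)$ be the last group with $\mu_{(i,a)}(\ell)>0$.
The vector $w_{i,a}+u_{i,a}$ gives weight $1/i$ to every group up to and including $(i,a)$.
Hence
\[
\mu(w_{i,a},\ell)+\mu(u_{i,a},\ell)\ge L/i.
\]
By (\ref{eq_inner}) and (\ref{eq_outer}), we have $\Lambda\ge1-t_i/2+\mu(w_{i,a},\ell)$ and $\Lambda/m\ge\mu(u_{i,a},\ell)$.
Add these two inequalities and write $x=i/L\in(0,1]$.
This gives
\[
\left(1+\frac1m\right)\Lambda\ \ge\ \frac12+\frac x2-\frac1{2L}+\frac1x
\ =\ 2-\frac1{2L}+\frac{(1-x)(2-x)}{2x}\ \ge\ 2-\frac1{2L}.\qedhere
\]
\end{proof}

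\subsection{Description and Analysis for {\sc Amplifier}}\label{sub_amp}

For $m=2$, Lemma~\ref{lem_stair} only approaches $4/3$.
With two shops, however, a group that is excluded from one shop lies entirely in the other.
The next gadget uses this fact to enlarge an imbalance step by step.

Fix an integer $L\ge1$, and identify each group with its unit vector.
For each $b\in\{0,1\}$ the gadget has the following groups.
\begin{center}
\begin{tabular}{lllll}
\toprule
Group & Range & Color & Slack & Input\\
\midrule
$A_b$ & & $b$ & $1$ & $0$\\
$B_{i,b}$ & $1\le i\le L$ & $b$ & $i/L$ & $x_{i-1,1-b}$\\
$D_{i,b}$ & $1\le i\le L$ & $b$ & $i/L$ & $A_{1-b}$\\
$F_{i,b}$ & $0\le i\le L$ & $1-b$ & $1/L$ & $y_{i,b}$\\
\bottomrule
\end{tabular}
\end{center}
Here $x_{0,b}=y_{0,b}=A_b$, and for $i\in[L]$,
\[
x_{i,b}=\frac iL\,B_{i,b}+\Big(1-\frac iL\Big)A_b,\qquad
y_{i,b}=\frac iL\,D_{i,b}+\Big(1-\frac iL\Big)A_b.
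\]
The outputs are $x_{L,0}$ and $x_{L,1}$.

Each of $x_{i,b}$ and $y_{i,b}$ has color $b$, weight $i/L$ at slack $i/L$, and its remaining weight $1-i/L$ at slack $1$.
So it is a mixture.
Order the groups by the rows of the table, and within a row by increasing $i$.
Then every input is supported on preceding groups of the opposite color.

\begin{lemma}\label{lem_amp}
For $m=2$, {\sc Amplifier} forces $3/2-1/L$.
\end{lemma}

\begin{proof}
Suppose that a placement $\mu$ has value below $3/2-1/L$.
For a nonnegative vector $w$ of total weight $1$, define its \emph{bias} as $\beta(w)=\mu(w,0)-\mu(w,1)\in[-1,1]$.
Then $\mu(w,0)=(1+\beta(w))/2$.

Let $g$ be a group other than $A_0$ and $A_1$, so that its input has total weight $1$.
If $\beta(w_g)\ge t(g)-2/L$, then $1-t(g)/2+\mu(w_g,0)\ge3/2-1/L$, and so $\mu_g(0)=0$.
The same argument applies to the other shop.
Thus
\begin{equation}\label{eq_rule}
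\beta(w_g)\ge t(g)-\tfrac2L\ \Longrightarrow\ \beta(g)=-1,
\qquad
-\beta(w_g)\ge t(g)-\tfrac2L\ \Longrightarrow\ \beta(g)=1.
\end{equation}
The two premises cannot both hold.
For $g=F_{i,b}$ this means
\begin{equation}\label{eq_notie}
|\beta(y_{i,b})|>1/L\qquad\text{for all } i \text{ and } b.
\end{equation}

Put $\beta_b=\beta(A_b)$.
We may exchange the two shops, and we may exchange the two colors.
So it suffices to treat two cases.

\emph{Case 1: $\beta_0\ge0\ge\beta_1$.}
We show by induction that $\beta(x_{i,0})\ge i/L$ and $\beta(x_{i,1})\le-i/L$.
This holds for $i=0$.
If it holds for $i-1$, then (\ref{eq_rule}) gives $\beta(B_{i,0})=1$ and $\beta(B_{i,1})=-1$.
The claim for $i$ follows from the definition of $x_{i,b}$ and the signs of $\beta_0$ and $\beta_1$.
For $i=L$ we get $\mu(x_{L,0},0)=1$.
By (\ref{eq_outer}) the value is at least $2$, a contradiction.

\emph{Case 2: $\beta_0\ge\beta_1>0$.}
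Let $i^*=\lceil L\beta_0\rceil\in[L]$.
For $1\le i\le i^*$ we have $\beta_0\ge i/L-2/L$, so (\ref{eq_rule}) gives $\beta(D_{i,1})=-1$.
Therefore
\[
\beta(y_{i,1})=-\frac iL+\Big(1-\frac iL\Big)\beta_1\qquad(0\le i\le i^*).
\]
This sequence starts at $\beta_1>0$, and its last term is at most $-\beta_0+\beta_1\le0$.
Its steps have size $(1+\beta_1)/L\le2/L$.
Some term thus has absolute value at most $1/L$, contradicting (\ref{eq_notie}).
\end{proof}

\subsection{Description and Analysis for the Whole Reduction}\label{sub_main}

\begin{theorem}\label{thm_main}
Fix $m\ge2$, $\eta>0$, and $1\le\rho<\rho_m=\max\{3/2,\,2m/(m+1)\}$.
Unless $\mathrm{P}=\mathrm{NP}$, there is no $\rho$-approximation algorithm for $P_m(O)\mid\mid C_{\max}$ or for its preemptive version.
This holds even on $\eta$-skewed instances with polynomially bounded integer lengths.
When $m$ is also part of the input, the same holds for every fixed $\rho<2$.
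\end{theorem}

\begin{proof}
Take {\sc Amplifier} if $m=2$ and {\sc Staircase} if $m\ge3$.
By Lemmas~\ref{lem_stair} and~\ref{lem_amp}, for a large enough constant $L$ the gadget forces some $\rho'>\rho$.
This fixes $r$ and $\U$.
Choose a constant $q\ge2$ and an even constant $R$ so large that, with $\sigma=2/R$,
\[
2\sigma\le\eta\qquad\text{and}\qquad
\rho\,\big(1+(4r+2)\sigma\big)<\frac{\rho'\,q}{q+m-1}.
\]
Apply {\sc Build} to a hypergraph from Lemma~\ref{lem_GL} with $c=m|\U|$.
The resulting instance is $\eta$-skewed.

In the {\sc Yes} case, Lemma~\ref{lem_yes} gives $C^*_{\rm pmtn}\le C^*\le1+(4r+2)\sigma$.
In the {\sc No} case, Lemma~\ref{lem_no} gives $C^*\ge C^*_{\rm pmtn}\ge\rho'q/(q+m-1)$.
A $\rho$-approximation algorithm for either version would distinguish the two cases.
The last statement follows because $\rho_m\to2$.
\end{proof}

The construction also separates our model from the multiprocessor open shop.
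Let $C^*_{\rm mp}$ be the optimal non-preemptive makespan when each operation may use any of the $m$ machines of its stage.

\begin{corollary}\label{cor_gap}
For every $m\ge2$ and $1\le\rho<\rho_m$, there is an instance with $m$ shops such that $C^*\ge C^*_{\rm pmtn}>\rho\,C^*_{\rm mp}$.
\end{corollary}

\begin{proof}
Choose the parameters as in the proof of Theorem~\ref{thm_main}.
Let $H$ be the complete $qm$-uniform hypergraph on $cqm$ vertices.
Every $c$-coloring has a monochromatic hyperedge, so Lemma~\ref{lem_no} applies.

In the multiprocessor model, assign the operations at private stages as in Lemma~\ref{lem_yes}, with $\chi\equiv0$.
At a test stage $(e,u)$, split $e$ into $m$ sets of $q$ vertices and give the operations of each set to a different machine.
Properties (a)--(c) in the proof of Lemma~\ref{lem_yes} hold.
The rest of that proof applies unchanged if all $mk$ machines are regarded as one open shop.
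Hence $C^*_{\rm mp}\le1+(4r+2)\sigma$.
\end{proof}

\section{Algorithm description and analysis}\label{sec_alg}

In this section both $m$ and $k$ are part of the input.
We describe two procedures that assign jobs to shops, after which Lemma~\ref{lem_one} supplies the schedules.

Both use the following standard step.
Variables range over $[0,1]$.
A variable is \emph{floating} if it lies strictly between $0$ and $1$, and it is frozen once it reaches $0$ or $1$.
Suppose that there are $f>0$ floating variables and that fewer than $f$ linear equations on them must be preserved.
Then we move to a vertex of the polytope defined by these equations and the bounds on the variables.
This takes polynomial time and freezes at least one more variable.

\subsection{Description and Analysis for {\sc Round}}

\begin{lemma}\label{lem_round}
An assignment in which every machine load is at most $W+P_{\max}$ can be found in polynomial time.
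\end{lemma}

\begin{proof}
{\sc Round} starts with $z_{i,\ell}=1/m$ for every job $J_i$ and shop $S_\ell$.
Call $M_{\ell,j}$ \emph{active} if
\[
\sum_{i:\ z_{i,\ell}>0}p_{i,j}>W+P_{\max}.
\]
The left side never increases, so an inactive machine stays inactive.
We preserve $\sum_\ell z_{i,\ell}=1$ for every job.
For every active machine we also preserve its fractional load $\sum_i p_{i,j}z_{i,\ell}$, which is at most $W$.

Suppose that there are $f>0$ floating variables and that they belong to $n'$ jobs.
The floating variables of each of these jobs sum to $1$, so $f>n'$.
An active machine $M_{\ell,j}$ satisfies
\[
\sum_{i:\ z_{i,\ell}\text{ floating}}p_{i,j}(1-z_{i,\ell})>P_{\max}.
\]
Summed over all machines, the left side is at most $P_{\max}(f-n')$.
So fewer than $f-n'$ machines are active, and fewer than $f$ equations involve the floating variables.
The step can therefore be repeated until $z$ is integral.
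At that point an active machine would have load both at most $W$ and above $W+P_{\max}$.
Hence no machine is active, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm_general}
$P(O)\mid\mid C_{\max}$ has a $3$-approximation algorithm, and its preemptive version has a $2$-approximation algorithm.
Unless $\mathrm{P}=\mathrm{NP}$, no smaller constant ratio is achievable for the preemptive version.
\end{theorem}

\begin{proof}
Apply {\sc Round}, and then apply Lemma~\ref{lem_one} in every shop.
The makespan is at most $W+2P_{\max}$ without preemption, and at most $W+P_{\max}$ with preemption.
The ratios follow from (\ref{eq_bounds}), and the last statement from Theorem~\ref{thm_main}.
\end{proof}

\subsection{Description and Analysis for {\sc Bundle}}

For skewed instances, {\sc Bundle} first packs the main operations of each stage into $m$ bundles.
It then gives every shop one bundle from each stage, in a way that balances the side operations.

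\begin{lemma}\label{lem_spread}
Suppose that we are given several families, each consisting of $m$ vectors in $\mathbb{Q}^k_{\ge0}$, and that every vector has coordinate sum at most $\Delta$.
In polynomial time we can distribute each family over the $m$ shops, one vector per shop, so that in every coordinate the total of each shop exceeds the average over the shops by at most $5\Delta$.
\end{lemma}

\begin{proof}
Consider a set of $d\ge2$ shops that together hold $d$ vectors of every family.
Split it into two parts of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$.
Give each vector a variable, initially $d_1/d$, that indicates whether it goes to the first part.
Preserve the sum $d_1$ of the variables in each family.
Call a coordinate \emph{active} if the vectors with floating variables have total more than $2\Delta$ in that coordinate.
In each active coordinate, preserve the sum of the vectors weighted by their variables.

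With $f>0$ floating variables, fewer than $f/2$ coordinates are active.
A family with a floating variable has at least two, since $d_1$ is an integer, so there are at most $f/2$ such families.
We can thus continue until all variables are integral.
After a coordinate becomes inactive, its weighted sum changes by at most $2\Delta$.
In every coordinate, the average per shop in the part of size $d_i$ therefore exceeds the average before the split by at most $2\Delta/d_i$.

Recurse until every part is a single shop.
Let $n_0=1<n_1<n_2<\cdots$ be the sizes of the parts that contain a given shop.
We have $n_1\ge2$ and $n_{i+1}\ge2n_i-1$, so $n_i\ge2^{i-1}+1$ for $i\ge1$.
The total excess is at most $2\Delta\big(1+\frac12+\sum_{i\ge2}2^{1-i}\big)=5\Delta$.
\end{proof}

\begin{theorem}\label{thm_skewed}
Fix $\eta\in(0,1]$.
On $\eta$-skewed instances, $P(O)\mid\mid C_{\max}$ has a $(2+12\eta)$-approximation algorithm, and its preemptive version has a $(2-1/m+11\eta)$-approximation algorithm.
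\end{theorem}

\begin{proof}
Write $T=C^*_{\rm pmtn}$.
The main operations at any one stage form an instance of $P\mid\mid C_{\max}$ with optimum at most $T$.
The PTAS of Hochbaum and Shmoys \cite{HS87} partitions them into $m$ possibly empty bundles, each of total length at most $(1+\eta)T$.

Associate with each bundle the vector whose $j$-th coordinate is the side work of its jobs at stage $j$.
Its coordinate sum is at most $\eta(1+\eta)T\le2\eta T$.
Apply Lemma~\ref{lem_spread} with one family for each stage, and send every job to the shop of its bundle.

Let $b\le(1+\eta)T$ be the main work on a machine $M_{\ell,j}$.
The total side work at stage $j$ is at most $mW-b$.
So the side work on this machine is at most
\[
W-b/m+10\eta T\le(1+10\eta)T-b/m.
\]
Its whole load is at most $(1+10\eta)T+(1-1/m)b\le(2-1/m+11\eta)T$.
Since $P_{\max}\le T$, Lemma~\ref{lem_one} gives the preemptive bound.

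Without preemption, first process all main operations.
Each job has only one, so this takes time at most $(1+\eta)T$.
The remaining side operations have machine loads at most $(1+10\eta)T$ and job lengths at most $\eta T$.
By Lemma~\ref{lem_one} they take time at most $(1+11\eta)T$.
The makespan is at most $(2+12\eta)T\le(2+12\eta)C^*$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

The EPTAS of \cite{DJL22} depends essentially on the number of stages being bounded.
Without that assumption, and unless $\mathrm{P}=\mathrm{NP}$, two shops already rule out every constant ratio below $3/2$, and arbitrarily many shops rule out every constant ratio below $2$.
The factor $2$ is exact for the preemptive problem.
It is also exact for non-preemptive $\eta$-skewed instances in the limit $\eta\to0$.

Two questions remain open.
\begin{enumerate}
\item Does $P(O)\mid\mid C_{\max}$ have a $2$-approximation algorithm on all non-preemptive instances?
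By Theorem~\ref{thm_skewed}, a lower bound above $2$ would need jobs with substantial side work.
\item What is the best ratio for a fixed number of shops?
For preemptive $\eta$-skewed instances with $\eta\to0$, our bounds meet at $3/2$ when $m=2$.
For $m\ge3$ they leave the range from $2-2/(m+1)$ to $2-1/m$.
\end{enumerate}

\end{document}
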